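# MEMORY FOR LATE EVIDENCE ON EVERY FINITE CHAIN: AN EVIDENCE–ESCAPE PHASE LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When evidence is bounded and every transition is possible, a filter can accept late observations using memory that does not grow with the delay $D$. We ask what happens when some transitions are impossible, as in change-point, left-to-right and periodic models, and we answer for every finite Markov chain. Outside finitely many values of the evidence bound, the optimal memory at a fixed small error $\epsilon$ is

$$O(1),\qquad \Theta(\log D),\qquad \Theta(D),\qquad\text{or}\qquad \Theta(D\log D).$$

An explicit rule decides which, by comparing the strength of the evidence with the rates at which the chain escapes its classes. The last two laws are also tight in the error, at $\Theta(D\log(1/\epsilon))$ and $\Theta(D\log(D/\epsilon))$. Randomization changes none of the four. Other laws occur at the excluded values. A three-state chain needs $\Theta(\log^2D)$ deterministic bits, although its responses have metric entropy $O(\log D)$. A four-state chain needs $\Theta(D)$ deterministic bits and $\widetilde\Theta(\sqrt D)$ randomized bits.

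## 1 INTRODUCTION

Evidence can undo mixing. Anonymous (2026), the *source paper*, counts the bits a filter must keep to revise its belief when observations about the last $D$ steps arrive late and in any order. Put $x=\log(1/\epsilon)$. For a fixed positive invertible transition matrix the count is $\Theta(\min\{D+1,x\}\,x)$, so it saturates in the delay. The evidence must be bounded, but the size of the bound affects only constants.

Does saturation survive a forbidden transition? Consider a machine that breaks permanently with probability $1-e^{-\mu}$ per step. This two-state chain is invertible and converges exponentially fast. The hypothesis "still working" loses $\mu$ in log probability per step, and evidence can repay up to some amount $S$ per step. If $S<\mu$, the prior wins. If $S>\mu$, late evidence can make any chosen moment the most plausible time of failure. The present belief then reveals what had been observed about that moment, and memory jumps from bounded to linear.

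> **Results at a glance**
>
> **Problem.** Determine correction memory for an arbitrary finite chain, assuming neither positivity, invertibility nor observability.
>
> **Memory law.** The evidence bound determines which classes of states, taken with their periodic phase, can be *isolated* by evidence. These decide among four growth rates (Theorems 1 and 2).
>
> **Interpretation.** The filter pays $\log D$ to compare two fixed trajectories. It pays $D$ when a switching time can be placed anywhere. It pays $D\log D$ when it must preserve a likelihood summed over exponentially many trajectories.
>
> **Tightness.** The four codes are deterministic, and the converses hold against randomized codes. The exceptional values cannot be removed from the statement (Theorem 3).

One pruning procedure drives both directions. Where it stops, the posterior cannot linger, which gives the codes. Where it succeeds, it prescribes evidence that exposes an old stretch of data, which gives the converses.

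## 2 RELATED WORK

Table 1: **Space laws for inputs that arrive out of order, at fixed accuracy.**

| Work | Object maintained | Growth in the length $D$ |
|---|---|---|
| Anonymous (2026) | belief of a positive chain | bounded |
| Amarilli et al. (2026) | exact product in a finite monoid | $1$, $\log D$, $D$ |
| This paper | belief of any finite chain | $1$, $\log D$, $D$, $D\log D$, off thresholds |

**Memory of filters.** The problem and its accounting come from the source paper, as do the full-window grid and the suffix truncation used below. Feng & Meng (2026) determine memory for in-order prediction and generation in positive hidden Markov models. Forgetting within a primitive class is classical (Le Gland & Mevel, 2000). So is the comparison of Perron roots along the class order of a fixed reducible matrix (Schneider, 1986). Our rule makes that comparison under time-varying evidence.

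**Space classifications.** The closest classification is that of Amarilli et al. (2026). Ganardi et al. (2016) give one for sliding windows. Both concern finite algebraic structures, where linear space always suffices. Here the output is approximate, the class depends on a continuous parameter, and superlinear space can be necessary.

**Borrowed techniques.** Dyadic partial sums are standard (Fenwick, 1994). Our $D\log D$ converse combines augmented indexing over geometric scales (Miltersen et al., 1998; Do Ba et al., 2010) with reconstruction from noisy queries (Dinur & Nissim, 2003). It is a nonlinear analogue of lower bounds for inner-product sketches (Alon & Klartag, 2017). The $\log^2D$ converse reduces to a theorem of Wang (2024).

## 3 CORRECTION MEMORY ON AN ARBITRARY CHAIN

Let $X_0,\dots,X_D$ be a $K$-state chain with any transition matrix $P$ and a positive initial law $\pi_0$. Fix $H,A>0$ and put $S=H+A$.

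Each time $t\le D$ carries an on-time log-likelihood field $\theta_t\in[0,H]^K$. Each $t<D$ may later receive one packet with field $v_t\in[0,A]^K$. Until then $v_t=0$. Additive constants are irrelevant, so these conditions say that likelihood ratios are at most $e^H$ and $e^A$. With $\phi=\theta+v$, the posterior of a path $\gamma$ is

$$\Pr(\gamma)\propto\pi_0(\gamma_0)\prod_{t=1}^DP(\gamma_{t-1},\gamma_t)\;e^{\Phi(\gamma)},\qquad \Phi(\gamma)=\sum_{t=0}^D\phi_t(\gamma_t).$$

**Definition 1 (Stored bits).** A $B$-bit code maps $\theta$ to one of $2^B$ states, updates the state at each timestamped packet, and decodes a law for $X_D$. Let $B^\star_\epsilon(D)$ be the least $B$ giving total-variation error at most $\epsilon$ after every legal sequence of packets. Define $B^{\rm r}_\epsilon(D)\le B^\star_\epsilon(D)$ likewise for codes with a free random string that succeed with probability $2/3$ on each fixed input.

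**Accounting.** Only the state kept between packets is charged, and all maps are measurable. Constants, including those in $\lesssim$ and $\asymp$, may depend on $P,\pi_0,H,A$. They do not depend on $D$, $\epsilon$ or the fields.

**Definition 2 (Strands).** Let $p$ be a common multiple of the periods of the communicating classes that contain a cycle. On $V=[K]\times\mathbb Z_p$, draw an edge $(i,r)\to(j,r+1)$ whenever $P_{ij}>0$. Identify $X_t$ with the vertex $(X_t,t\bmod p)$ in *layer* $t\bmod p$. A *strand* is a strongly connected component of this graph that contains a cycle.

A class of period $d$ gives $d$ strands, one per phase. If all classes are aperiodic, one can take $p=1$ and read "class" for "strand".

The *escape rate* $\mu_C$ of a strand $C$ is minus the logarithm of the Perron root of its class. It is zero for recurrent strands and positive for transient ones. A strand is *rigid* if it has one vertex per layer, meaning that its class is a single cycle or loop. Otherwise it is *branching*.

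Write $C^-$ for the vertices that can reach $C$, and $C^+$ for those reachable from $C$. Thus $C^-\cap C^+=C$. A *region* is $V$ or an intersection of such sets. Let $\mu(U)$ be the least escape rate of a strand in the region $U$.

**Definition 3 (Isolation).** A strand $C\subseteq U$ is *affordable in* $U$ if

$$\mu_C<\mu(U)+S.$$

A *pruning* replaces $U$ by $U\cap C^-$ or $U\cap C^+$ for an affordable $C$. A strand is *isolable* if prunings lead from $V$ to it. Equivalently, it is affordable in some region obtained from $V$ by prunings.

A strand is *live* if $\mu_C<S$. Recurrent strands are live, and live strands are isolable. The set $\mathcal I(S)$ of isolable strands increases with $S$. Call $S$ *regular* if $\mathcal I(S')=\mathcal I(S)$ for some $S'>S$. Fewer than $K$ values are irregular, and each is a difference of two escape rates.

Exactly one of the following cases holds.

| Phase | Isolable strands | Memory at regular $S$ |
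|---|---|---|
| I | exactly one | $O(x^2)$ |
| II | at least two, all rigid and recurrent | $\Omega(\log D)$ and $O(\log D+x^2)$ |
| III | all rigid, at least one transient | $\Theta(Dx)$ |
| IV | at least two, at least one branching | $\Theta(D(x+\log D))$ |

## 4 WHEN THE WINDOW CAN BE COMPRESSED

Let $N$ count the times at which the path is outside the isolable strands.

**Lemma 1 (Confinement).** *If $S$ is regular, then $\Pr(N\ge k)\lesssim e^{-ck}$ for some $c>0$, uniformly in $D$ and the fields.*

Appendix A gives the proof.

**Theorem 1 (Upper bounds).** *For regular $S$, all $D\ge2$ and all $\epsilon\le1/2$, $B^\star_\epsilon(D)$ obeys the upper bounds in the phase table.*

*Proof.* Suppose the decoder uses $\Phi-\Delta$ in place of $\Phi$, where $\Delta\ge0$. Its path law is pointwise at least $e^{-\Delta}$ times the true one. Its error is therefore at most $\mathbb E\min\{1,\Delta\}$.

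A *counter of step $\delta$* for a sum of $n$ entries of $\phi$ adds each on-time or late contribution after rounding it down to a multiple of $\delta$. It underestimates by at most $2n\delta$ and takes $\lceil\log_2(1+nS/\delta)\rceil$ bits. Its value does not depend on the arrival order.

*Phase IV.* Keep a counter of step $\epsilon/(2D+2)$ for each entry. This code works for every chain.

*Phase III.* Keep a counter of step $\delta$ for each entry. For each isolable strand and each dyadic interval of length $2^j$, also keep a counter of step $\delta4^{-j}$ for the sum along the strand's unique trajectory. That counter errs by at most $2\delta2^{-j}$.

Every interval is a disjoint union of at most two dyadic intervals of each length. A whole stay in an isolable strand is therefore evaluated within $8\delta$. Hence $\Delta\le8K\delta+2\delta N$, and Lemma 1 allows $\delta\asymp\epsilon$. The cost is $\sum_jO(D2^{-j}(j+x))=O(Dx)$.

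*Phase II.* Here $N$ is the absorption time. Choose $L=O(x)$ with $\Pr(N>L)\le\epsilon/4$. Keep each entry before time $L$ with step $\epsilon/(8L)$. For each recurrent strand, keep its sum over $[L,D]$ with step $\epsilon/(8D+8)$. On paths not absorbed by time $L$, use zero for the unstored fields. The error is at most $3\epsilon/4$, and the cost is $O(x^2+\log D)$.

*Phase I.* Let $L$ be a large multiple of $x$. If $D\le2L$, use the Phase IV code. Otherwise $X_{D-L}$ lies in the unique recurrent strand with probability at least $1-\epsilon/4$. By (P4) in Appendix A, its position in that strand changes the law of $X_D$ by at most $\epsilon/4$. Fix that position arbitrarily and apply the Phase IV code to the last $L$ fields, with error $\epsilon/4$. □

## 5 WHY NO CODE DOES BETTER

### 5.1 The matching converse

**Theorem 2 (Lower bounds).** *For every chain and all $H,A>0$, there are $D_0,\epsilon_0$ such that $B^{\rm r}_\epsilon(D)$ obeys the lower bounds in the phase table whenever $D\ge D_0$ and $\epsilon\le\epsilon_0$. This holds even if packets arrive in timestamp order.*

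*Proof idea.* Evidence can keep two live strands in competition, so that the terminal belief compares their accumulated weights. One comparison costs $\log D$ bits. If one strand feeds the other, late evidence can select any of $\Omega(D)$ switching times. A topological argument turns these coarse readings into $\Omega(x)$ bits each, with no Jacobian estimates.

Each pruning can also be implemented by a stretch of evidence. The terminal belief can therefore compare the log-likelihood of an isolable strand with a chosen threshold. On a branching strand that log-likelihood is strongly convex in $\Omega(D)$ coordinates, and comparisons recover $\Omega(\log D)$ digits of each. Appendices B and C give the full proof.

### 5.2 At a threshold

Let $\mathsf E_k$ have transient stages $1,\dots,k$ and two absorbing states $R,R'$. Each stage holds with probability $e^{-\mu}$ and otherwise advances. Stage $k$ advances to $R$, and $R'$ is disconnected from the other states. This chain is in Phase II for $S<\mu$ and in Phase III for $S>\mu$.

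**Theorem 3 (Critical laws).** *Let $S=\mu$ and fix a small $\epsilon$, on which constants may now depend.*

*(a) For $\mathsf E_1$, $B^\star_\epsilon(D)=\Theta(\log^2D)$. Yet the on-time histories fall into $D^{O(1)}$ groups, within each of which all responses to a common late sequence agree to $2\epsilon$.*

*(b) For $\mathsf E_2$, $B^\star_\epsilon(D)=\Theta(D)$, while $\sqrt D\lesssim B^{\rm r}_\epsilon(D)\lesssim\sqrt D\log^5D$.*

Appendix D gives the proof. The source paper notes that a cover in its response metric need not be closed under updates. Part (a) shows that this obstruction has a real cost: its packing converse, applied to the on-time histories, can be too small by an unbounded factor.

## 6 EXAMPLES

**Change point.** The machine of Section 1 is in Phase I for $S<\mu$ and in Phase III for $S>\mu$. With failure probability $10^{-3}$, a combined likelihood-ratio bound of $1.002$ per step already forces $\Theta(Dx)$ bits.

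**Periodicity.** Simple random walk on a three-vertex path is irreducible and has two branching strands. It needs $\Theta(D\log(D/\epsilon))$ bits however weak the evidence is.

**Sheltering.** Take classes $C_1\to C_2\to C_3\to R$, with $R$ absorbing. Let $C_1,C_3$ be loops of escape rate $1$, and let $C_2$ be aperiodic and branching with rate $5/2$. The phase is I for $S<1$, III for $1<S<3/2$, and IV for $S>3/2$. The last transition occurs before $C_2$ is live. Evidence can hold the path in $C_1$ early and in $C_3$ late, and in between $C_2$ no longer competes with $R$.

**Conclusion and limits.** Bounded evidence and fast mixing do not by themselves make correction memory saturate. What matters is whether evidence can sustain a second long-lived explanation of the data. Our bounds are worst-case over the evidence, and their constants depend on the chain. We do not determine the exact dependence on $\epsilon$ in Phases I and II, nor do we classify all behavior at irregular $S$.

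## APPENDIX OVERVIEW

Appendix A proves confinement. Appendix B constructs evidence that exposes old data, and Appendix C converts it into memory bounds. Appendix D treats the thresholds.

## A PATH WEIGHTS AND CONFINEMENT

The *bare weight* of a path is the product of its transition probabilities. Its *weight* also includes the exponentiated fields. Let $Z_J(U)$ be the total weight of the paths on a time interval $J$ that lie in $U$. If $U$ contains a strand, then $|\log Z_J(U)|\lesssim|J|$. A path with both ends in a region stays in it.

Fix a large multiple $\ell_0$ of $p$. We use four facts.

**(P1)** The $n$-step paths in a strand $C$ with a given first vertex, or a given last vertex, have bare weight $\asymp e^{-\mu_Cn}$. For $n\ge\ell_0$ this also holds with both ends given in compatible layers. This is the Perron–Frobenius theorem.

**(P2)** Every vertex of $C^-$ starts an $\ell_0$-step path ending in $C$. Every vertex of $C^+$ ends one starting in $C$. To get the exact length, pad a shortest path inside $C$.

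**(P3)** For fixed $\nu$, the $n$-step paths that meet only strands of escape rate at least $\nu$ have bare weight $\lesssim(n+1)^Ke^{-\nu n}$. Indeed, a path visits at most $K$ strands and at most $K$ other vertices, and (P1) applies to each stay.

**(P4)** Normalize the weights of the paths on $J$ inside $C$, obtaining a Markov chain. Given $X_{t-\ell_0}$, or given both $X_{t\pm\ell_0}$, each vertex of $C$ in the layer of $t$ has probability $\gtrsim1$. Also, $Z_{J\cup J'}(C)\asymp Z_J(C)Z_{J'}(C)$ for adjacent intervals. Both claims hold because the weighted $\ell_0$-step matrices have all entries $\asymp1$, which makes the total continuation weights from any two vertices of a layer comparable.

**Proof of Lemma 1.** Increase $S$ slightly, without changing $\mathcal I(S)$, so that it is not a difference of escape rates. There is then $\beta>0$ such that $\mu_C\ge\mu(U)+S+2\beta$ whenever $C\subseteq U$ is unaffordable in $U$. We may assume $k$ is large.

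A path with $N\ge k$ spends at least $k/K-1$ times in some non-isolable strand $C_*$. List the strands it visits as $C_1,\dots,C_r$, and set $C_0^+=C_{r+1}^-=V$. Start with $(i,j)=(0,r+1)$ and $U=C_i^+\cap C_j^-$.

While some $C_l$ with $i<l<j$ is affordable in $U$, replace $i$ or $j$ by $l$ so that $C_*$ remains strictly between them. Each replacement is a pruning. Thus $C_l$ is isolable and is never $C_*$.

When this stops, let $s$ be the last time in $C_i$, or $0$ if $i=0$. Let $t$ be the first time in $C_j$, or $D$ if $j=r+1$. Then $\ell=t-s\ge k/K-2$. Strictly between $s$ and $t$, the path lies in $U$ and meets only strands unaffordable in $U$. Call such a segment *bad*.

Now fix the bounding strands and $s,t$. Condition on $X_s$ and $X_t$, omitting the condition at an end with no bounding strand. By (P3), bad segments have weight

$$\lesssim\ell^Ke^{S\ell}e^{-(\mu(U)+S+2\beta)\ell}.$$

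By (P1) and (P2), segments through a strand attaining $\mu(U)$ have weight $\gtrsim e^{-\mu(U)\ell}$. At a free left end this uses $\pi_0>0$. So the conditional probability of a bad segment is $\lesssim e^{-\beta\ell}$.

For strands $F\ne F'$, a path has $X_s\in F$ and $X_{s+\ell}\in F'$ for at most $\ell$ values of $s$. If an end is free, $\ell$ determines $s$. Summing over $s$, the bounding strands and $\ell$ gives

$$\Pr(N\ge k)\lesssim\sum_{\ell\ge k/K-2}\ell e^{-\beta\ell}.\qquad\square$$

## B READING OLD WEIGHTS FROM THE TERMINAL BELIEF

We describe the converses as a game. Alice chooses $\theta$ and sends the code's state to Bob. Bob *queries* it by running any complete late sequence he likes.

Bob may also apply a field $v_D$ to the decoded belief, which raises the error to at most $\epsilon'=2e^A\epsilon$. Alice sends a constant number of independent copies, and Bob takes medians. Each queried probability is then correct within $\epsilon'$, except with as small a constant probability as we need. Call the whole message $W$. All information quantities are conditioned on the random strings.

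Given a base field $\phi^0$, Alice supplies $(H/S)\phi^0$ and Bob supplies $(A/S)\phi^0$. On entries bounded away from $0$ and $S$, each can add any perturbation of size at most $a$, for a small constant $a>0$.

### B.1 Two competing strands

Let $R$ be recurrent, let $E\ne R$ be live, and put $g=(S-\mu_E)/2$. For $n<t\le D$, use the field

$$\mu_E+g\ \text{ on }E,\qquad g+\xi_t\ \text{ on }R,\qquad 0\ \text{ elsewhere}.$$

Here $\xi_t$ is the sum of the two players' perturbations, and $|\xi_t|\le2a\le g/2$. Put $\Xi_s=\sum_{t>s}\xi_t$, $Z^E=Z_{[0,n]}(E^-)$ and $Z^R=Z_{[0,n]}(R^-)$.

**Lemma 2 (Readout).** *If $D/(n+1)$ exceeds a suitable constant, then for all fields on $[0,n]$,*

$$\frac1{\Pr(X_D\in E)}\asymp1+\frac{Z^R}{Z^E}e^{\Xi_n}+\mathbf 1\{E\subseteq R^-\}\sum_{s=n}^De^{\Xi_s}.\tag{1}$$

*Proof.* Let $z_t(U)$ be the weight of paths on $[0,t]$ ending in $U$. After time $n$, weight carried outside $E\cup R$ cannot grow, because $P$ is stochastic. A path cannot leave $R$ or return to $E$.

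*Paths ending in $E$.* Splitting at the entrance time gives $z_t(E)\lesssim Z^E\sum_{s=n}^te^{g(t-s)}\lesssim Z^Ee^{g(t-n)}$. By (P1) and (P2), the reverse bound holds for $t\ge n+\ell_0$.

*Paths ending outside $E\cup R$.* Those meeting $E$ during $[n,D]$ have weight at most $\sum_{t\ge n}z_t(E)\lesssim z_D(E)$. The rest have weight at most $z_n(V)\le e^{O(n+1)}Z^E\lesssim z_D(E)$.

*Paths ending in $R$.* Staying in $R$ after time $s$ earns $G_s=e^{g(D-s)+\Xi_s}$, and $G_{s+1}\le e^{-g/2}G_s$. Paths avoiding $E$ during $[n,D]$ therefore contribute $\lesssim Z^RG_n$. Paths last in $E$ at time $s\ge n$ exist only if $E\subseteq R^-$. They contribute $\lesssim z_s(E)G_s\lesssim z_D(E)e^{\Xi_s}$.

Conversely, (P2) gives $z_D(R)\gtrsim Z^RG_n$. If $E\subseteq R^-$, consider the events $\{X_s\in E,\ X_{s+\ell_0}\in R\}$ for $s=n+\ell_0,n+2\ell_0,\dots\le D-\ell_0$. They are disjoint and have weights $\gtrsim z_D(E)e^{\Xi_s}$. Since $\Xi$ has bounded increments, they account for the whole sum in (1) up to a constant. Divide by $z_D(E)$. □

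In particular, take $\xi_t=\pm a/2+\lambda/(D-n)$, with the plus sign on the first half of $(n,D]$ and the minus sign on the second. Bob supplies $\pm a/2$. We let $\lambda=\lambda_A+\lambda_B$, where each player chooses one term of size at most $a(D-n)/8$.

Then $\Xi_n=\lambda+O(1)$, and $\Xi$ falls at rate at least $a/4$ from both ends toward the middle. So $\sum_se^{\Xi_s}\lesssim1+e^\lambda$. Moreover, $E\subseteq R^-$ implies $Z^E\le Z^R$. Hence

$$\Pr(X_D\in E)^{-1}\asymp1+e^\lambda Z^R/Z^E.\tag{2}$$

For small $\epsilon$, one query reveals the sign of $\lambda+\log(Z^R/Z^E)$ whenever its size exceeds a constant.

### B.2 Implementing prunings

**Lemma 3.** *If a transient strand $C$ is isolable, then prunings lead from $E^-$ to $C$ for some live transient strand $E$.*

*Proof.* Take prunings $V=U_0,\dots,U_r=C$. Until a pruning by $E^-$ with transient $E$ is used, every vertex of the current region can reach a recurrent strand inside it. The final region lacks this property. Let $U_{j+1}=U_j\cap E^-$ be the first such pruning. Then $\mu(U_j)=0$, so $E$ is live.

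Intersect $U_0,\dots,U_j$ with $E^-$. An earlier pruning by $F^+$ has $F\subseteq E^-$, and $F$ remains affordable in the smaller region. An earlier pruning by $F^-$ has $E^-\subseteq F^-$ and can be dropped. This leads from $E^-$ to $U_{j+1}$, and from there to $C$. □

**Lemma 4 (Isolation by evidence).** *Suppose prunings lead from $U$ to $C$. Every long interval $J$ extends to an interval $\hat J$ of length $O(|J|)$, with fixed fields on $\hat J\setminus J$, such that*

$$Z_{\hat J}(U)\asymp e^\kappa Z_J(C)$$

*for all fields on $J$. The number $\kappa=O(|J|)$ does not depend on those fields.*

*Proof.* It suffices to treat one pruning $U'=U\cap F^-$. Pruning by $F^+$ is its mirror image, and a sequence is handled from its last pruning to its first.

Append $n'=M|J|$ times on the right, with field $S$ on $F$ and zero elsewhere. Affordability says that $\beta=S-\mu_F+\mu(U)>0$.

A path in $U$ that meets $F$ in the new stretch lies in $U'$ on $J$. By (P1) and (P3), such paths with exactly $j$ new times outside $F$ have weight

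$$\lesssim Z_J(U')\,e^{(S-\mu_F)n'}(j+1)^{2K+1}e^{-\beta j}.$$

The sum over $j$ is $\lesssim Z_J(U')e^{(S-\mu_F)n'}$. Entering $F$ within $\ell_0$ steps and staying there gives the matching lower bound.

The remaining paths have weight $\lesssim Z_J(U)(n')^Ke^{-\mu(U)n'}$. Since $Z_J(U)\le e^{O(|J|)}Z_J(U')$, this is smaller when the integer $M$ is large. □

Now suppose the chain is in Phase IV, and let $C$ be isolable and branching. Take $|J|$ and the first time of $J$ to be multiples of $p$. The extension can then be translated to $\hat J=[0,n]$. There are two cases.

* If $C$ is transient, take $E$ from Lemma 3, any recurrent $R$, and $U=E^-$. Give $R$ the field $S$ on $[0,n]$. This leaves $Z^E$ unchanged and makes $Z^R\asymp e^{Sn}$.
* If $C$ is recurrent, take $R=C$ and $U=R^-$. There is a second isolable strand, so Lemma 3 ensures a live strand $E\ne R$. Since $C\cap E^-=\varnothing$, the fields on $C$ do not affect $Z^E$.

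Take $|J|$ to be a small constant fraction of $D$, and let Bob absorb the known terms into $\lambda_B$. After reparametrizing, (2) becomes

$$\Pr(X_D\in E)^{-1}\asymp1+\exp\{\pm(\log Z_J(C)-\lambda_A-\lambda_B)\}.\tag{3}$$

The sign is fixed. Both $\lambda_A$ and $\lambda_B$ may range up to any prescribed constant multiple of $|J|$.

## C PROOF OF THEOREM 2

**Lemma 5 (Coarse readings give full precision).** *Let $\theta$ depend continuously on $y\in[0,1]^m$. Let $f_i(y)$ be the probability of a fixed terminal event after query $i$. Suppose that, for constants $\alpha<\alpha'$, each $f_i$ is at most $\alpha$ on one of the faces $\{y_i=0\}$, $\{y_i=1\}$ and at least $\alpha'$ on the other. Then $B^{\rm r}_\epsilon(D)\gtrsim mx$ for small $\epsilon$.*

*Proof.* The Poincaré–Miranda theorem states that a continuous map $[0,1]^m\to\mathbb R^m$ has a zero if each coordinate is nonpositive on one of its corresponding faces and nonnegative on the opposite one (Kulpa, 1997). So the image of $f$ contains $[\alpha,\alpha']^m$.

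Alice draws a uniform point from a grid of spacing $3\epsilon'$ in this cube and encodes a preimage. Bob recovers any one coordinate with probability $2/3$. The coordinates are independent, so Fano's inequality gives $\Omega(mx)$ bits in total. □

### C.1 Phase II

Apply (2) with $n=0$ and two recurrent strands. Scaling $\lambda_A$ and $-\lambda_B$ by a large constant lets Bob compare any half-integer of his with an integer of Alice's, over a range $\Omega(D)$.

Let Alice's integer have $\log_2D-O(1)$ uniform bits. Given the more significant bits, one comparison determines the next. Fano's inequality and the chain rule give $\Omega(\log D)$.

### C.2 Phase III

Lemma 3 gives a live transient strand $E$. Take a recurrent $R\subseteq E^+$ and $n=0$. Put $s_i=D-iL$ for $1\le i\le m=\lfloor D/L\rfloor$.

Alice's part of $\Xi$ equals $0$ at $D$ and $aLy_i/2$ at $s_i$. It is linear between these points and constant before $s_m$, so its slopes are at most $a/2$ in size. In query $i$, Bob's part is $-a\min\{D-s,|s-s_i|\}$. Then

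$$\Xi_s\le\max\{-\tfrac a2(D-s),\ \tfrac a2Ly_i-\tfrac a2|s-s_i|\},\qquad \Xi_{s_i}=\tfrac a2Ly_i.$$

By (1), $\Pr(X_D\in E)\asymp e^{-aLy_i/2}$, with constants independent of $L$. For a large constant $L$, Lemma 5 gives $\Omega(Dx)$.

### C.3 Phase IV

**Strong convexity.** Choose a vertex $u_*\in C$ whose layer contains another vertex of $C$. Let $J$ consist of $m\asymp D$ cells of length $3\ell_0$. In the middle third of cell $i$, mark a time $t_i$ in the layer of $u_*$.

On $J$, give $C$ the field $S/2$, with an extra $w_i$ at $(t_i,u_*)$. Put $\Lambda(w)=\log Z_J(C)$. There are positive constants $c_0,c_1$ such that

$$c_0I\preceq\nabla^2\Lambda\preceq c_1I\qquad\text{on }[-2a,2a]^m.\tag{4}$$

Indeed, the Hessian is the covariance matrix of the indicators $\mathbf 1\{X_{t_i}=u_*\}$. Given all the states $X_{t_i\pm\ell_0}$, these indicators are independent and have variances $\gtrsim1$ by (P4). This proves the lower bound. The minorization in (P4) also makes covariances decay geometrically in $|i-j|$, which proves the upper bound. The same constants work for any run of consecutive cells.

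**The term $Dx$.** Group the cells into blocks of $L$. Alice adds $ay_i$ at every marked time of block $i$. She sets $\lambda_A$ equal to $\Lambda$ at her perturbation. In query $i$, Bob adds $a$ at the marked times of that block.

Let $h_i(r)$ be the log weight of block $i$ alone, with $r$ added at each marked time. Cutting at the two ends of the block, (P4) gives

$$\Lambda(w)-\lambda_A=h_i(ay_i+a)-h_i(ay_i)+O(1).$$

Since $h_i''\ge c_0L$, the difference on the right grows by at least $c_0a^2L$ as $y_i$ goes from $0$ to $1$. Bob places $\lambda_B$ halfway between its two endpoint values. For a large constant $L$, (3) and Lemma 5 give $\Omega(Dx)$.

**The term $D\log D$.** Alice sets $\lambda_A=0$ and adds

$$Y=a\sum_{j=1}^{k}3^{-j}\sigma_j,\qquad k=\lfloor\tfrac18\log_3m\rfloor,$$

where the $\sigma_j$ are independent and uniform on $\{\pm1\}^m$. We show that

$$I(\sigma_j;W\mid\sigma_{<j})\ge0.4m-O(\log m).\tag{5}$$

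Summing over $j$ then proves the theorem.

Fix $j$ and $\sigma_{<j}$, and let $\bar Y$ be the known partial sum. Call the remaining possible values of $Y$ *candidates*. Put $r=a3^{-j}m^{1/4}\ge am^{1/8}$ and $\eta=c_0/80$.

Let $\zeta\sim\mathcal N(0,m^{-1/2}I)$. Its projection $\bar\zeta$ onto $[-a,a]^m$ is Bob's perturbation. For a candidate $y$, define

$$G_y(\zeta)=\Lambda(y+\bar\zeta)-\Lambda(\bar Y+\bar\zeta).$$

By (4), $G_y$ is Lipschitz with constant $c_1\|y-\bar Y\|_2\le\frac32c_1a3^{-j}\sqrt m$. The Gaussian Poincaré inequality bounds its standard deviation by $\frac32c_1r$.

*Estimation.* Give Bob the integer nearest to $\mathbb E_\zeta G_Y$, which costs $O(\log m)$ bits. By Chebyshev's inequality, $G_Y(\zeta)$ is within $O(r)$ of that integer with probability $0.995$. Using (3), Bob compares $G_Y(\zeta)$ with thresholds spaced $\eta r$ apart across this range.

There are a constant number of thresholds, and $\eta r$ exceeds the comparison margin for large $m$. He obtains an estimate $\hat G$ with

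$$\Pr\{|\hat G(\zeta)-G_Y(\zeta)|>2\eta r\}\le0.01,$$

the probability being over $\zeta$ and the random strings. Say that a candidate $y$ *fits* if $|\hat G-G_y|\le2\eta r$ on a set of Gaussian measure at least $0.9$. By Markov's inequality, $Y$ fits with probability at least $0.9$.

*Reconstruction.* Suppose distinct $y,y'$ both fit. Then $F=G_y-G_{y'}$ satisfies $|F|\le4\eta r$ on a set of measure at least $0.8$. Let $u=(y-y')/\|y-y'\|_2$. Shifting $\zeta$ by $m^{-1/4}u$ changes its law by less than $0.4$ in total variation. So with probability at least $0.2$, the bound on $F$ holds at both $\zeta$ and $\zeta+m^{-1/4}u$.

Both points lie in $[-a,a]^m$ with probability $1-o(1)$, so some pair has all these properties. Along the segment joining that pair, (4) gives $\partial_uF\ge c_0\|y-y'\|_2$. Therefore

$$\|y-y'\|_2\le8\eta rm^{1/4}/c_0=\tfrac1{10}a3^{-j}\sqrt m.$$

Wherever the $j$th digits differ, the coordinates of $y$ and $y'$ differ by at least $a3^{-j}$. Hence those digits differ in at most $m/100$ places.

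Bob outputs the $j$th digits of any fitting candidate. The expected fraction of errors is at most $0.11$. Fano's inequality, applied coordinatewise, yields at least $0.4m$ bits of information. Subtracting the side information gives (5). □

## D PROOF OF THEOREM 3

Define the *deficit* of stage $i$ at time $t$ by

$$d_t(i)=[H+\theta_t(R)-\theta_t(i)]+[A+v_t(R)-v_t(i)].$$

Both brackets are nonnegative, and the second equals $A$ until the packet arrives.

Divide all posterior weights by $e^{\sum_t\phi_t(R)}$. Since $S=\mu$, a path avoiding $R'$ now has weight $e^{-(\text{its total deficit})}$ times a known positive constant. That constant depends only on the path's first and last states. Let $Z\gtrsim1$ be the total weight of these paths. The path in $R'$ has weight $\pi_0(R')e^\lambda$, where $\lambda=\sum_t(\phi_t(R')-\phi_t(R))$. Counters maintain $\lambda$, or any fixed sum of deficits, within $D^{-2}$ using $O(\log D)$ bits.

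In the converses, both players give $R$ and $R'$ their maximal fields on the first half of the window. There Alice can choose deficits in $[0,H]$ and Bob in $[0,A]$. On the second half all fields vanish except Bob's on $R'$, which sets $\lambda$ anywhere in $[0,AD/3]$. By reading $\Pr(X_D=R')$, Bob compares $Z$ with any number in $[1,D^3]$, up to a factor $1+O(\epsilon)$.

### D.1 One stage

The path with $r$ times in stage 1 has deficit $T_r=\sum_{t<r}d_t(1)$, which is nondecreasing in $r$.

**Upper bound.** Choose $O(\log D)$ grid points, including $D$ and $D+1$, so that every interval $[r/(1+c\epsilon),r]$ with integer $1\le r\le D$ contains one. Store $\lambda$ and the values of $T$ on the grid.

Replace each $T_r$ by its value at the first grid point at or after $r$. This shortens every superlevel set of $r\mapsto e^{-T_r}$ by a factor of at most $1+c\epsilon$. It thus preserves $\sum_{r=1}^De^{-T_r}$ within that factor. For small $c$, this is a valid code of $O(\log^2D)$ bits.

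**Grouping histories.** Terms with $T_r>2\log D$ total $O(1/D)$. Group histories by the on-time parts of $\lambda$ and of the grid values of $T$, capping the latter at $2\log D$ and rounding all of them to multiples of $c\epsilon$. Late deficits are nonnegative, so the group and the late sequence determine the belief within $\epsilon$. There are only $D^{O(1)}$ nondecreasing sequences of length $O(\log D)$ with $O(\log D)$ possible values. This gives $D^{O(1)}$ groups.

**Lower bound.** Wang (2024, Theorem 1.7) proves the following for $n\ge3k$. A deterministic read-once branching program that reads $n$ vectors in $\{0,1\}^k$ and estimates every coordinate sum within $n/3$ has width $n^{\Omega(k)}$.

Put $n=\lfloor\sqrt D\rfloor$ and $s_j=nM^j$, for a large integer constant $M$. Choose $k\asymp\log D$ with $s_{k+1}\le D/2$. Set the on-time deficits on the first half to zero. On reading the $i$th vector $z_i$, deliver for each $j\le k$ the packet for time $s_j+i-1$, with deficit $z_{ij}/n$. Let

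$$\tau_j=\frac1n\sum_{l\le j}\sum_{i\le n}z_{il}.$$

To query $j$, give deficit zero to all remaining times before $s_{j+1}$, and at least $A$ to all other remaining times. Then $T_r=\tau_j$ on $[s_j+n,s_{j+1}]$. Earlier terms of $\sum_re^{-T_r}$ total at most $e^{-\tau_j}\sum_{l\le j}2s_le^{j-l+1}\lesssim s_je^{-\tau_j}$. Later terms total $\lesssim ne^{-\tau_j}$. Hence, for a known constant $c$,

$$Z=c\,s_{j+1}e^{-\tau_j}(1+O(1/M)).$$

By trying all $\lambda$, one reads each $\tau_j$ from the state within $O(\epsilon+1/M)\le1/6$. Differences give every coordinate sum within $n/3$. So $B^\star_\epsilon(D)\gtrsim k\log n\asymp\log^2D$.

### D.2 Two stages

**Lower bounds.** Give stage 1 zero deficit on the first half, and divide that half into blocks of length $\ell$. Each player *opens* some blocks by assigning stage 2 deficit zero there. Everywhere else Alice assigns $H$ and Bob assigns $A$. If no block is opened by both, then $Z\lesssim D$. If $j$ blocks are opened by both, then $Z\gtrsim j\ell^2$.

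For randomized codes, take $\ell=\lceil M\sqrt D\rceil$ with $M$ large. Alice opens a uniformly random set of blocks. By opening one block, Bob learns whether she opened it. Fano's inequality gives $\Omega(\sqrt D)$.

For deterministic codes, take $\ell$ to be a large constant, and let $m$ be the number of blocks. There are $2^{\Omega(m)}$ sets of blocks with pairwise Hamming distance at least $m/4$. Label any two as $y,y'$ so that $|y\setminus y'|\ge m/8$. Opening $y\setminus y'$ gives $Z\gtrsim D\ell$ for one and $Z\lesssim D$ for the other. They need different states, so $B^\star_\epsilon(D)\gtrsim D$. Theorem 1, applied at a larger $S$, gives the matching $O(D)$.

**Randomized upper bound.** We obtain error $O(\epsilon)$, which suffices after rescaling. Assume $1/\epsilon$ is an integer, put $\ell=\lceil\sqrt D\rceil$, and define

$$w(r,s)=\exp\Big\{-\sum_{t<r}d_t(1)-\sum_{r\le t<s}d_t(2)\Big\},\qquad Q=\sum_{0\le r<s\le D}w(r,s).$$

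The weight $w(r,s)$ is nonincreasing in $s$. It is also at most $e^{2S}w(r',r'+1)$ for each $r'\le\min\{r,D-1\}$. Thus

$$w(r,s)\lesssim Q/(r+1).\tag{6}$$

Unabsorbed paths correspond to $s=D+1$. Monotonicity for $r\le D-\ell$ and (6) for larger $r$ show that they have total weight $O(Q/\ell)$, so we ignore them. It remains to estimate $Q$, with its known bounded coefficients restored, within $O(\epsilon Q)$.

*Pairs with $s-r\le\ell/\epsilon$.* Use the random string to sample such pairs in advance, with probability proportional to $1/(r+1)$. Maintain each sampled deficit with counters. By (6), every importance-weighted sample is $O(\ell\epsilon^{-1}Q\log D)$. By Chebyshev's inequality, $O(\ell\epsilon^{-3}\log D)$ samples give error $\epsilon Q$ with probability $0.9$.

*Pairs with $s-r>\ell/\epsilon$.* Round $s$ down to a multiple $s'$ of $\ell$. For fixed $r$, telescoping and monotonicity bound the total change by

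$$\ell\,w(r,r+\ell/\epsilon-\ell)\le2\epsilon\sum_sw(r,s).$$

The *received* deficit consists of the on-time bracket and, if the packet has arrived, the late bracket. It only increases. For each block of length $\ell$, store the number of pending packets and the total received deficit of each stage. A pending packet costs $A$ in either stage. So these numbers determine $-\log w(r,s')$ except for two terms: the received stage-1 deficit on a prefix of the block containing $r$, and the received stage-2 deficit on a suffix of that block.

Since $Q\gtrsim1$, it suffices to know these two terms within $\epsilon$ after capping them at $\tau=3\log D$. Put $\nu=\log^3D$. Each received contribution $d$ places an independent Poisson$(\nu d)$ number of marks at its timestamp. Each block retains only its $\lceil\nu\tau\rceil$ earliest stage-1 marks and its $\lceil\nu\tau\rceil$ latest stage-2 marks. These lists can be maintained in any arrival order, and they give every capped prefix or suffix count.

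By the Chernoff bound, each capped count divided by $\nu$ is within $\epsilon$ of its target, except with probability $e^{-\Omega(\epsilon^2\log^2D)}$. A union bound covers all $O(D)$ prefixes and suffixes. The marks occupy $O(\sqrt D\,\nu\tau\log D)=O(\sqrt D\log^5D)$ bits, which dominates the counters. □
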